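# The exact maxbias of regression estimators based on differences of residuals: asymmetric models and total variation neighborhoods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Berrendero and Romo (1998) computed the maxbias curve of the regression estimators that minimize a monotone scale of the pairwise differences of residuals. Their theorem concerns ε-contamination and requires independent, symmetric and unimodal errors and carriers. We keep a weakened form of their condition on the scale, and assume about the nominal distribution only that it charges no non-vertical hyperplane. We determine, up to closure, the set of all values of the estimator on every $(c,\epsilon)$-neighborhood. This gives an exact variational formula for the maxbias under both ε-contamination and total variation. An example shows that point mass contamination can leave the bias bounded when the maxbias is infinite. At the Gaussian model and for small ε, we make the total variation formula explicit for GS-estimators whose score is eventually constant. Finally, for ε-contamination and independent errors with a bounded unimodal density of unbounded support, we find an estimator that is minimax in the class for every distribution of the carriers.

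AMS subject classification: 62F35, 62J05.

KEY WORDS AND PHRASES: Robust regression, maxbias curve, GS-estimators, total variation, asymmetric errors, minimax bias.

## 1 Introduction

Consider independent observations of $(y,\mathbf x)\in\mathbb R\times\mathbb R^p$ from the model
$$y=\theta_0'\mathbf x+u,$$
with nominal joint distribution $H_0$, and write $r(\theta)=y-\theta'\mathbf x$. One way to estimate $\theta_0$ robustly is to minimize a robust scale of the differences $|r_i(\theta)-r_j(\theta)|$, $i<j$. Examples are the GS-estimators and the least quartile of differences (LQD) estimator of Croux, Rousseeuw and Hössjer (1994), and the least trimmed differences estimator of Stromberg, Hössjer and Hawkins (2000). An intercept cancels in the differences, so these methods do not need the errors to have a center.

The true distribution is allowed to be any member of
$$V_{c,\epsilon}=\{H:\ H(A)\le cH_0(A)+\epsilon\ \text{ for all Borel }A\},\qquad 0<\epsilon<1,\quad c\ge1-\epsilon$$
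(Ando and Kimura, 2003). For $c=1-\epsilon$ this is the ε-contamination neighborhood, in which outliers are added. For $c=1$ it is the total variation ball, in which outliers replace a selected part of the good data. By equivariance we take $\theta_0=0$. The maxbias of a functional $\mathbf T$ is then
$$B_{\mathbf T}(c,\epsilon)=\sup_{H\in V_{c,\epsilon}}\|\mathbf T(H)\| .$$

Maxbias curves in regression go back to Martin, Yohai and Zamar (1989), and Yohai and Zamar (1993) introduced the class of residual admissible estimators. Berrendero and Romo (1998), hereafter BR, defined the corresponding class based on differences. Their Theorem 1 gives $B_{\mathbf T}(1-\epsilon,\epsilon)$ under three hypotheses:

1. a monotonicity condition on the scale;
2. symmetry and strict unimodality of $u$ and of all projections $\theta'\mathbf x$, with $u$ independent of $\mathbf x$;
3. a condition identifying the contamination that inflates the scale most.

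For estimators based on the residuals themselves, Berrendero and Zamar (2001) allowed an intercept and general carriers, and Berrendero, Mendes and Tyler (2007) treated MM- and CM-estimators. Both papers keep symmetric unimodal errors. On the neighborhoods $V_{c,\epsilon}$, Ando and Kimura (2004, 2015) obtained lower and upper bounds for estimators based on residuals. GS-estimators were studied further by Berrendero (2002). We have not had access to that text, and the case $c=1-\epsilon$ of our Corollary 2 may overlap with it. We know of no exact formula for the class of BR outside their hypotheses, and none under total variation.

Our main result weakens the first hypothesis of BR and drops the third. It replaces the second by the requirement that residuals have no atoms. The errors may be skewed, multimodal or dependent on the carriers, the carriers may be discrete, and no moments are needed. The result holds on every $V_{c,\epsilon}$, and it identifies the closure of the range of the estimator, not only its radius. As in Martin, Yohai and Zamar (1989) and BR, the lower bound uses outliers of high leverage. Here, however, their residuals have an arbitrary distribution, and this freedom turns out to be necessary.

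Section 2 defines the class and Section 3 states the main theorem. Section 4 evaluates the formula in several cases. One consequence is that, at the Gaussian model and for small ε, passing to total variation reverses the ranking of the LQD and the least median of squares estimator. Section 5 solves the minimax problem without sphericity or symmetry. Proofs are collected in the appendix.

## 2 The class of estimators

For a finite measure $N$ on $\mathbb R^{p+1}$, let $F_{N,\theta}$ be its image under $r(\theta)$. For a finite measure $F$ on $\mathbb R$, put
$$F^*(v)=(F\times F)\{(r,r'):|r-r'|\le v\},\qquad v\ge0 .$$
Let $J$ be a functional with values in $[0,\infty]$, defined on the distribution functions on $[0,\infty)$. We study any selection
$$\mathbf T(H)\in\arg\min_\theta J(F^*_{H,\theta}). \tag{1}$$
Call a distribution function on $[0,\infty)$ *regular* if it is continuous and vanishes at zero.

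**Assumption 1**

*(a) If $F\le G$, then $J(F)\ge J(G)$.*

*(b) Let $G,F_1,F_2,\dots$ be regular, and let $F_n$ converge pointwise to a continuous, possibly substochastic, $F$. If there is $\delta>0$ such that $F(v)+\delta(v\wedge1)\le G(v)$ for all $v\ge 0$, then $J(G)<\liminf_n J(F_n)$.*

Part (b) is a special case of the strict part of the η-monotonicity assumed by BR: take their second sequence to be constant and equal to $G$. Thus our class contains theirs.

Like BR, we presuppose that the minimum in (1) is attained. This is automatic when $J$ has the *Fatou property*: $\liminf X_n\ge X$ almost surely implies $\liminf J(\mathcal L(X_n))\ge J(\mathcal L(X))$. See Lemma 3. All the scales in Sections 4 and 5 have this property.

## 3 The range of the estimator and its maxbias

The only hypothesis on the model is the following.

**Assumption 2** *$H_0\{y=a+\beta'\mathbf x\}=0$ for all $a\in\mathbb R$ and $\beta\in\mathbb R^p$.*

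It holds whenever the conditional distribution of $y$ given $\mathbf x$ is continuous.

Let $\mathcal M$ be the set of measures $M\le cH_0$ of total mass $1-\epsilon$. These are the possible surviving parts of the good data. Put $\eta=1-(1-\epsilon)^2$ and $E_n(v)=1-e^{-v/n}$. For $M\in\mathcal M$, define
$$L_M(\theta)=\inf_Q J\big[(F_{M,\theta}+\epsilon Q)^*\big],\qquad U_M(\beta)=\lim_{n\to\infty}J\big[F^*_{M,\beta}+\eta E_n\big],\qquad U_M=\inf_\beta U_M(\beta).$$
Here $Q$ ranges over the probability distributions on $\mathbb R$. The limit exists by Assumption 1(a). Finally, let
$$\Theta=\bigcup_{M\in\mathcal M}\{\theta:\ L_M(\theta)<U_M\}.$$

**Theorem 1** *Suppose that Assumptions 1 and 2 hold, and let $0<\epsilon<1$ and $c\ge1-\epsilon$. For every $H\in V_{c,\epsilon}$, all minimizers in (1) belong to $\Theta$. Conversely, for every $\theta\in\Theta$ there are $H_n\in V_{c,\epsilon}$ with $\mathbf T(H_n)\to\theta$. Hence $\mathbf T(V_{c,\epsilon})$ and $\Theta$ have the same closure, and*
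$$B_{\mathbf T}(c,\epsilon)=\sup_{M\in\mathcal M}\ \sup\{\|\theta\|:\ L_M(\theta)<U_M\}. \tag{2}$$

Formula (2) holds for any norm and for every ε, whether or not the estimator breaks down.

The quantity $L_M(\theta)$ is the smallest scale that the outliers can produce at $\theta$. The quantity $U_M$ is the smallest scale available to a fit that ignores them. The same strict inequality is necessary and, in the limit, sufficient. The reason is particular to differences: wherever the outliers are placed, a positive fraction of their pairs have close residuals. Every contamination therefore gives a minimum scale strictly below $U_M$.

**Corollary 1** *Under Assumptions 1 and 2, let $c=1-\epsilon$ and $M=(1-\epsilon)H_0$. Then*
$$B_{\mathbf T}(1-\epsilon,\epsilon)=\sup\{\|\theta\|:L_M(\theta)<U_M\}.$$

*(a) If $u$ is independent of $\mathbf x$ and has a unimodal density, then $U_M=\lim_nJ[(F_{M,0}+\epsilon Q_n)^*]$, where $Q_n$ is uniform on $[n,2n]$.*

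*(b) If $r(\theta)$ has a unimodal density symmetric about zero, then $L_M(\theta)=J[(F_{M,\theta}+\epsilon\delta_0)^*]$.*

Under the hypotheses of BR both parts apply, and $m(t)=\inf_{\|\theta\|=t}L_M(\theta)$ is strictly increasing (their Lemma 3). The maxbias is then the root of $m(t)=U_M$, which is their Theorem 1. Their third hypothesis is not needed.

## 4 Examples and explicit formulae

### 4.1 GS- and Gτ-estimators

Let the score $\chi$ be even, nondecreasing and left continuous on $(0,\infty)$, with $\chi(0)=\chi(0+)=0$ and $\chi(\infty)=1$. Put $w=1-\chi$. Then $w(v)=\mathrm P(R\ge|v|)$ for a random variable $R$ with values in $(0,\infty)$. For $0<\alpha<1$, the GS-estimator uses the scale
$$S(F)=\inf\Big\{s>0:\int w(v/s)\,dF(v)\ge\alpha\Big\}=\inf\{s>0:\ \mathrm EF(sR)\ge\alpha\}.$$
If $R\equiv1$, this is the quantile $F^{-1}(\alpha)$. The LQD has $R\equiv 1$ and $\alpha=1/4$.

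A Gτ-estimator uses $\tau(F)^2=S(F)^2\int\chi_2(v/S(F))\,dF(v)$, with $\tau(F)=0$ if $S(F)=0$. Here $\chi_2$ is a second score for which $s^2\chi_2(v/s)$ is nondecreasing in $s$. Theorem 1 applies to both scales by Lemma 4.

For GS-estimators the infimum over $Q$ can be evaluated. Define
$$A_M(\beta,s)=\int w(v/s)\,dF^*_{M,\beta}(v),\qquad C_M(\theta,s)=\max_a\int w\Big(\frac{r-a}{s}\Big)dF_{M,\theta}(r).$$

**Corollary 2** *For a GS-estimator under Assumption 2, $L_M(\theta)<U_M$ if and only if there is $s>0$ such that*
$$A_M(\beta,s)<\alpha\le A_M(\theta,s)+2\epsilon C_M(\theta,s)+\epsilon^2\quad\text{for all }\beta\in\mathbb R^p. \tag{3}$$

### 4.2 Trimmed GR-estimators

For $0<\alpha<1$ and $k\ge1$, let
$$J_{\alpha,k}(F)=\int_0^\alpha F^{-1}(t)^k\,dt .$$
The cases $k=1,2$ give the GLTAV and GLTS estimators of BR. With skewed residuals, no single location of the outliers need be best for all the quantiles in this integral. Nevertheless, a saddle point argument reduces the problem to one real variable.

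**Proposition 1** *If $F_{M,\theta}$ has a unimodal density and $J=J_{\alpha,k}$, then $L_M(\theta)=\min_aJ[(F_{M,\theta}+\epsilon\delta_a)^*]$.*

For ε-contamination, this applies when $u$ and $\mathbf x$ are independent, $u$ has a log-concave density and $\theta'\mathbf x$ is unimodal (Ibragimov, 1956).

### 4.3 Point masses are not always least favorable

Let $p=1$, $\epsilon=0.1$ and $c=0.9$. Let $\mathrm P(x=1)=1/9$ and $\mathrm P(x=0)=8/9$. Let $u$ be independent of $x$, with distribution
$$F_0=\tfrac13\,\mathrm{Unif}[0,1]+\tfrac23\,\mathrm{Unif}[200,300].$$
With $s_1=1$, $s_2=100$ and $\alpha_i=0.81F_0^*(s_i)$, take $J(F)=\max_{i=1,2}F^{-1}(\alpha_i)/s_i$.

**Proposition 2** *In this example Assumptions 1 and 2 hold, and $|\mathbf T(0.9H_0+0.1\delta_z)|\le600$ for every $z\in\mathbb R^2$. Yet $B_{\mathbf T}(0.9,0.1)=\infty$. Restricting $Q$ to point masses in (2) would give a value of at most $600$.*

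### 4.4 Total variation at the Gaussian model

Let $H_0=N(0,I_{p+1})$ and use the Euclidean norm. Let $Z$ be standard normal, with distribution function $\Phi$ and density $\varphi$. For a GS-estimator, define
$$\psi(t)=\mathrm Ew(\sqrt2Z/t),\qquad s_0=\psi^{-1}(\alpha),\qquad\kappa=\tfrac12s_0\psi'(s_0),\qquad g(r)=\mathrm Ew\Big(\frac{r-Z}{s_0}\Big).$$
Put $\rho=(2g(0)/\kappa)^{1/2}$, $\gamma=\max|g'|/\kappa$ and $\ell=\log(1/\epsilon)$. Let $\mu(\epsilon)$ be the integral over $(1-\epsilon,1)$ of the quantile function of $g'(y)x_1/\kappa$.

**Theorem 2** *Suppose that $\chi(v)=1$ for all large $v$. As $\epsilon\to0$,*
$$B_{\mathbf T}(1-\epsilon,\epsilon)=\rho\sqrt\epsilon+O(\epsilon^{3/2}\ell),\qquad B_{\mathbf T}(1,\epsilon)=\rho\sqrt\epsilon+\mu(\epsilon)+O(\epsilon^{3/2}\ell),$$
*and $\mu(\epsilon)\sim\gamma\epsilon\sqrt{2\ell}$. The constants do not depend on $p$.*

For the LQD, $s_0=0.4506$, $\kappa=0.1208$ and $g(0)=0.3477$, so that $\rho=2.40$ and $\gamma=1.69$.

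Selective deletion of good data thus has only a second order effect on these estimators. The situation is different for the estimator $\mathbf T_\alpha$ that minimizes the α-quantile of $|r(\theta)|$, which is the least median of squares estimator when $\alpha=1/2$. Put $z_t=\Phi^{-1}((1+t)/2)$.

**Proposition 3** *At the Gaussian model, for fixed $p$ and $0<\alpha<1$ and all sufficiently small ε,*
$$B_{\mathbf T_\alpha}(1,\epsilon)=\big[(z_{\alpha+\epsilon}/z_{\alpha-\epsilon})^2-1\big]^{1/2}.$$
*This is asymptotic to $[2\epsilon/(z_\alpha\varphi(z_\alpha))]^{1/2}$ as $\epsilon\to0$.*

Under ε-contamination, the formula of Martin, Yohai and Zamar (1989) gives the same asymptotic expression without the factor 2. Table 1 compares the constants.

| | ε-contamination | Total variation |
|---|---|---|
| LQD | 2.40 | 2.40 |
| Least median of squares | 2.16 | 3.05 |
| $\mathbf T_\alpha$, best fixed $\alpha$ | 2.03 | 2.87 |

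Table 1: Limit of $B_{\mathbf T}/\sqrt\epsilon$ as $\epsilon\to0$ at the Gaussian model.

BR found that, under ε-contamination, quantiles of differences are less robust than quantiles of residuals. Under total variation, the LQD has smaller maxbias than any fixed $\mathbf T_\alpha$ once ε is small.

## 5 Minimax bias for arbitrary carriers

In this section $c=1-\epsilon$ and $M=(1-\epsilon)H_0$. For spherical carriers and symmetric unimodal errors, BR showed that a suitable quantile of the differences is minimax in their class. Their proof adapts a stochastic dominance argument of Yohai and Zamar (1993). Theorem 1 lets us extend that argument to any design, provided that the scale takes all quantiles into account.

**Assumption 3** *The error $u$ is independent of $\mathbf x$. Its distribution $F_0$ has a bounded unimodal density with unbounded support.*

Put $\Gamma=(1-\epsilon)^2F_0^*$ and define
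$$J^\circ(F)=\inf\{s>0:\ F(sv)\ge\Gamma(v)\text{ for all }v\ge0\}=\sup_{0<t<1-\eta}\frac{F^{-1}(t)}{\Gamma^{-1}(t)}.$$
The corresponding estimator $\mathbf T^\circ$ depends on ε and on the shape of $F_0$, but not on the distribution of $\mathbf x$.

**Theorem 3** *Under Assumption 3, $J^\circ$ satisfies Assumption 1. For every estimator $\mathbf T$ of the form (1) whose scale satisfies Assumption 1,*
$$\mathbf T^\circ(V_{1-\epsilon,\epsilon})\subset\overline{\mathbf T(V_{1-\epsilon,\epsilon})}.$$
*Thus $\mathbf T^\circ$ minimizes the worst case value of every continuous loss in this class, and in particular the maxbias in every norm.*

## Appendix. Proofs

Three lemmas precede the proof of Theorem 1. In Lemmas 2 and 3(b) we suppose that Assumptions 1 and 2 hold and that $M\in\mathcal M$. Then each $F_{M,\beta}$ has no atoms, so $F^*_{M,\beta}$ is continuous, vanishes at zero and has total mass $1-\eta$.

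**Lemma 1** *For every probability distribution $Q$ on $\mathbb R$ there is $\delta>0$ such that $Q^*(v)\ge\delta(v\wedge1)$ for all $v\ge0$.*

*Proof:* Choose $K\ge1$ with $Q[-K,K]\ge1/2$. For $0<v\le1$, split $[-K,K]$ into at most $3K/v$ intervals $I_j$ of length at most $v$. By the Cauchy–Schwarz inequality,
$$Q^*(v)\ge\sum_jQ(I_j)^2\ge \frac{v}{12K}.$$
For $v>1$ use monotonicity. ∎

**Lemma 2** *Let $F=F^*_{M,\beta}$.*

*(a) If a distribution function $G$ satisfies $G(v)\ge F(v)+\delta(v\wedge1)$ for all $v$ and some $\delta>0$, then $J(G)<U_M(\beta)$.*

*(b) If regular distribution functions $F_n$ converge pointwise to a continuous $\tilde F\le F$, then $\liminf J(F_n)\ge U_M(\beta)$.*

*Proof:* For (a), put
$$\tilde G(v)=\max\Big\{F(v)+\delta(v\wedge1),\ \frac1{v\vee1}\int_0^vG(t)\,dt\Big\}.$$
This is a regular distribution function, and $\tilde G\le G$. Apply Assumption 1(b) to $\tilde G$ and $F_n=F+\eta E_n$. Together with Assumption 1(a), it gives $J(G)\le J(\tilde G)<U_M(\beta)$.

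For (b), concavity gives $E_m(v)\ge E_m(1)(v\wedge1)$. Assumption 1(b) then yields $\liminf_nJ(F_n)>J(F+\eta E_m)$ for each $m$. Let $m\to\infty$. ∎

**Lemma 3** *(a) If $J$ has the Fatou property, the minimum in (1) is attained for every $H$.*

*(b) The infimum defining $U_M$ is attained. Moreover, if $\Lambda_n$ are regular distribution functions tending to zero pointwise and $\{\beta_n\}$ is any sequence in $\mathbb R^p$, then*
$$\liminf_n J(F^*_{M,\beta_n}+\eta\Lambda_n)\ge U_M .$$

*Proof:* Take any sequence $\{\beta_n\}$. Along a given subsequence, the vectors $\xi$ for which $\beta_n'\xi$ has a finite limit form a linear subspace $W$. Pass to a subsequence for which $\dim W$ is maximal. On $W$ the limit is linear, so it equals $\beta'\xi$ for some $\beta$. For $\xi\notin W$ we have $|\beta_n'\xi|\to\infty$, since otherwise a further subsequence would enlarge $W$. Writing $(\Delta y,\Delta\mathbf x)$ for the difference of two observations, we get
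$$|\Delta y-\beta_n'\Delta\mathbf x|\to\begin{cases}|\Delta y-\beta'\Delta\mathbf x|,&\Delta\mathbf x\in W,\\ \infty,&\Delta\mathbf x\notin W.\end{cases} \tag{4}$$
Applied to a minimizing sequence, (4) proves (a).

Under $M\times M$, the variable $|\Delta y-\beta'\Delta\mathbf x|$ has no atoms. By (4) and dominated convergence,
$$F^*_{M,\beta_n}(v)\to\tilde F(v)=(M\times M)\{\Delta\mathbf x\in W,\ |\Delta y-\beta'\Delta\mathbf x|\le v\}.$$
The limit is continuous and at most $F^*_{M,\beta}$. By Lemma 2(b), along this subsequence,
$$\liminf J(F^*_{M,\beta_n}+\eta\Lambda_n)\ge U_M(\beta)\ge U_M. \tag{5}$$
Every subsequence has a further subsequence of this kind, so the inequality in (b) follows.

Now take $\beta_n$ with $U_M(\beta_n)\to U_M$, and $\Lambda_n=E_n$. Since $U_M(\beta_n)\ge J(F^*_{M,\beta_n}+\eta E_n)$, (5) gives $U_M(\beta)=U_M$. ∎

**Proof of Theorem 1**

We first check the known representation of $V_{c,\epsilon}$ (Ando and Kimura, 2003) as the set of all $M+\epsilon\tilde H$, with $M\in\mathcal M$ and $\tilde H$ a probability distribution. Such mixtures clearly belong to $V_{c,\epsilon}$. Conversely, if $H\in V_{c,\epsilon}$, the minimum of the measures $H$ and $cH_0$ has mass
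$$1-\sup_A[H(A)-cH_0(A)]\ge1-\epsilon .$$
A suitable multiple of this minimum serves as $M$.

Let $H=M+\epsilon\tilde H$, let $\theta$ be a minimizer in (1), and let $\beta$ attain $U_M$. Discarding the mixed pairs gives $F^*_{H,\beta}\ge F^*_{M,\beta}+\epsilon^2F^*_{\tilde H,\beta}$. By Lemmas 1 and 2(a),
$$L_M(\theta)\le J\big[(F_{M,\theta}+\epsilon F_{\tilde H,\theta})^*\big]=J(F^*_{H,\theta})\le J(F^*_{H,\beta})<U_M. \tag{6}$$
Thus $\theta\in\Theta$.

Conversely, let $\theta\in\Theta$. Choose $M$ and $Q$ such that $j=J[(F_{M,\theta}+\epsilon Q)^*]<U_M$. Take independent $q\sim Q$ and $\mathbf Z\sim N(0,I_p)$. Let $\tilde H_n$ be the distribution of $(n\theta'\mathbf Z+q,\ n\mathbf Z)$, and put $H_n=M+\epsilon\tilde H_n$. Then $J(F^*_{H_n,\theta})=j$ for every $n$.

Put $\beta_n=\mathbf T(H_n)$, and suppose that its Euclidean distance from $\theta$ is at least $\delta>0$ along a subsequence. Under $\tilde H_n$, the residual $r(\beta_n)=q+n(\theta-\beta_n)'\mathbf Z$ then has a density bounded by $1/(n\delta)$. Hence
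$$F^*_{H_n,\beta_n}=F^*_{M,\beta_n}+\eta\Lambda_n,$$
where $\Lambda_n$ corresponds to the pairs containing at least one outlier. This $\Lambda_n$ is regular, and $\Lambda_n(v)\le2v/(n\delta)$. Lemma 3(b) gives $\liminf J(F^*_{H_n,\beta_n})\ge U_M>j$, which contradicts the minimality of $\beta_n$. Therefore $\mathbf T(H_n)\to\theta$. ∎

**Proof of Corollary 1**

For $c=1-\epsilon$, the set $\mathcal M$ has the single element $(1-\epsilon)H_0$.

The difference of two independent copies of a unimodal variable is symmetric and unimodal (Hodges and Lehmann, 1954). Among intervals of a given length, such a distribution gives the largest probability to the centered one. Conditioning on $\Delta\mathbf x$ therefore shows that, in case (a),
$$F^*_{M,\beta}\le F^*_{M,0}\quad\text{for all }\beta. \tag{7}$$
Thus $U_M=U_M(0)$. By Lemmas 1 and 2(a), each term $J[(F_{M,0}+\epsilon Q_n)^*]$ is smaller than $U_M(0)$. By Lemma 2(b), the lower limit of these terms is at least $U_M(0)$.

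In case (b), the same property of centered intervals gives $(F_{M,\theta}+\epsilon Q)^*\le(F_{M,\theta}+\epsilon\delta_0)^*$ for every $Q$. ∎

The next lemma verifies the hypotheses for the scales of Section 4.

**Lemma 4** *The scales $S$, $\tau$, $J_{\alpha,k}$ and the scale of Section 4.3 satisfy Assumption 1 and have the Fatou property.*

*Proof:* For $s>0$, right continuity gives
$$S(F)\le s\iff\mathrm EF(sR)\ge\alpha. \tag{8}$$
Assumption 1(a) for $S$ follows at once. The Fatou property follows from (8) and Fatou's lemma, because $w$ is upper semicontinuous and nonincreasing on $[0,\infty)$.

In the setting of Assumption 1(b), $s=S(G)$ is positive and finite, and $\mathrm EF(sR)<\mathrm EG(sR)=\alpha$. By continuity, $\mathrm EF(s'R)<\alpha$ for some $s'>s$. By dominated convergence and (8), $S(F_n)>s'$ for large $n$. This proves Assumption 1(b) for $S$, and in particular for quantiles.

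The three properties pass from quantiles to finite maxima of multiples of quantiles. By Fatou's lemma they also pass to $J_{\alpha,k}$, which is finite.

For $\tau$, the condition on $\chi_2$ gives
$$\tau(F)^2\ge s^2\int\chi_2(v/s)\,dF(v)\quad\text{whenever }0<s\le S(F).$$
Taking $s=S(G)$ proves Assumption 1(a). For Assumption 1(b), let $R_2$ correspond to $\chi_2$ as $R$ does to $\chi$. The same choice of $s$ gives
$$\liminf\tau(F_n)^2\ge s^2[1-\mathrm EF(sR_2)]>s^2[1-\mathrm EG(sR_2)]=\tau(G)^2 .$$
For the Fatou property, apply the same bound to $\mathcal L(X_n)$ with $s<S(\mathcal L(X))$, use Fatou's lemma, and let $s$ increase to $S(\mathcal L(X))$. ∎

**Proof of Corollary 2**

Since $\mathrm EE_n(sR)\downarrow0$, (8) shows that $s<U_M(\beta)$ if and only if $A_M(\beta,s)<\alpha$. As $U_M$ is attained, the left inequality in (3), for all $\beta$, is equivalent to $s<U_M$.

For every $Q$,
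$$\int w(v/s)\,d(F_{M,\theta}+\epsilon Q)^*(v)\le A_M(\theta,s)+2\epsilon C_M(\theta,s)+\epsilon^2 .$$
Equality holds when $Q$ is the point mass at a maximizer in $C_M$. Such a maximizer exists because the integral in $C_M$ is continuous in $a$ and vanishes at infinity. By (8), the right inequality in (3) is equivalent to $S[(F_{M,\theta}+\epsilon Q)^*]\le s$ for some $Q$. The result follows. ∎

**Proof of Proposition 1**

Write $G_a=(F_{M,\theta}+\epsilon\delta_a)^*$. If $\alpha\le\epsilon^2$, then $J(G_a)=0$ and there is nothing to prove. Assume $\alpha>\epsilon^2$, and put $h_s(v)=(s^k-|v|^k)_+$. Expressing the integral in terms of $F^{-1}$, we see that
$$J_{\alpha,k}(F)\ge\alpha s^k-\int h_s\,dF,\quad\text{with equality if }F(s)=\alpha. \tag{9}$$

Let $I(s)$ be the set of maximizers of $f_s(a)=\int h_s(r-a)\,dF_{M,\theta}(r)$. The function $h_s$ is log-concave, and the convolution of a log-concave density with a unimodal distribution is unimodal (Ibragimov, 1956). So $I(s)$ is a nonempty compact interval. Also, $f_s(a)$ is jointly continuous and tends to zero as $|a|\to\infty$, locally uniformly in $s$. Hence $I$ is upper semicontinuous, and its graph over $(0,\infty)$ is connected.

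On this graph consider the continuous function
$$G_a(s)=F^*_{M,\theta}(s)+2\epsilon F_{M,\theta}[a-s,a+s]+\epsilon^2 .$$
It tends to $\epsilon^2$ as $s\to0$. It tends to one as $s\to\infty$, because
$$F_{M,\theta}[a-s,a+s]\ge s^{-k}f_s(a)\ge s^{-k}f_s(0)\to1-\epsilon .$$
Thus $G_a(s)=\alpha$ for some $s>0$ and $a\in I(s)$. For this pair and every $Q$,
$$\int h_s\,d(F_{M,\theta}+\epsilon Q)^*\le\int h_s\,dG_a .$$
Now (9) gives $J[(F_{M,\theta}+\epsilon Q)^*]\ge J(G_a)$. ∎

**Proof of Proposition 2**

Assumption 1 holds by Lemma 4, and Assumption 2 is clear. The measure $M$ gives masses $0.8$ and $0.1$ to the groups $x=0$ and $x=1$. Since $F^*_{M,0}(s_i)=\alpha_i$, we have $U_M\le1$.

Let $|\theta|>600$ and $G_a=(F_{M,\theta}+0.1\delta_a)^*$. The residuals of the two groups are more than $300$ apart, so $[a-100,a+100]$ meets at most one group. Consequently there is $b\in\{a,a+\theta\}$ such that
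$$G_a(s_i)\le0.65F_0^*(s_i)+0.16F_0[b-s_i,b+s_i]+0.01,\qquad i=1,2.$$
The right side is smaller than $\alpha_i$ when $F_0[b-s_i,b+s_i]+1/16<F_0^*(s_i)$. There are two cases.

- If $b\in[-1,2]$, this holds for $i=2$, because $1/3+1/16<5/9=F_0^*(100)$.
- Otherwise it holds for $i=1$, because $1/75+1/16<1/9\le F_0^*(1)$.

Hence $J(G_a)>1\ge U_M$ for every $a$. By (6), no point mass contamination has $\theta$ as a minimizer.

For the breakdown we use the usual two-point argument. Let $H^{\pm}=0.9H_0+0.1\mathcal L(u\pm t,1)$. The map $(y,x)\mapsto(y-tx,x)$ carries $H^+$ to $H^-$. So if $\beta$ is a minimizer for $H^+$, then $\beta-t$ is a minimizer for $H^-$. By Theorem 1, both belong to $\Theta$. Since $t$ is arbitrary, $\Theta$ is unbounded. ∎

**Proof of Theorem 2**

For the two neighborhoods considered, $M=H_0-D$, where $0\le D\le H_0$ has mass ε. Under total variation $D$ is otherwise arbitrary, and under ε-contamination $D=\epsilon H_0$. All constants below depend only on $\chi$ and $\alpha$.

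Put $\sigma_\beta=(1+\|\beta\|^2)^{1/2}$ and
$$g(r;\sigma,s)=\mathrm Ew\Big(\frac{r-\sigma Z}s\Big)=\mathrm E\Big[\Phi\Big(\frac{r+sR}\sigma\Big)-\Phi\Big(\frac{r-sR}\sigma\Big)\Big].$$
Since $R$ is bounded, the first derivatives in $r,\sigma,s$ and the second derivative in $r$ are bounded for $\sigma\ge1$. The function $\psi$ is smooth, and $\psi'>0$. Expanding $(H_0-D)\times(H_0-D)$ gives
$$A_M(\beta,s)=\psi(s/\sigma_\beta)-2\int g(r(\beta);\sigma_\beta,s)\,dD+O(\epsilon^2) \tag{10}$$
and
$$\psi(s/\sigma_\beta)-2\epsilon\le A_M(\beta,s)\le\psi(s/\sigma_\beta). \tag{11}$$

Suppose that (3) holds. Using (11) at $\beta=0$ and at $\theta$, we get $\psi(s)<\alpha+2\epsilon$ and $\psi(s/\sigma_\theta)\ge\alpha-2\epsilon$. Hence $s=s_0+O(\epsilon)$ and $\|\theta\|^2=O(\epsilon)$. We may therefore fix a large constant $K$ and work in the region
$$|s-s_0|\le K\epsilon,\qquad\|\beta\|^2\le K\epsilon. \tag{12}$$

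For a unit vector $e$, the integrals below are largest when $D$ is carried by the tails of $e'\mathbf x$. Thus, uniformly in $D$ and $e$,
$$\int(e'\mathbf x)^2dD=O(\epsilon\ell),\qquad\int|e'\mathbf x|\,dD\le(1+o(1))\,\epsilon\sqrt{2\ell}. \tag{13}$$
In particular, the vector $\mathbf m_D=\kappa^{-1}\int g'(y)\mathbf x\,dD$ has norm $O(\epsilon\sqrt\ell)$. In the region (12), Taylor's formula gives
$$\psi(s/\sigma_\beta)=\psi(s)-\kappa\|\beta\|^2+O(\epsilon^2),$$
$$g(r(\beta);\sigma_\beta,s)=g(y)-g'(y)\beta'\mathbf x+O\big((\beta'\mathbf x)^2+\epsilon\big).$$
Substitute these in (10), use (13) and complete the square. Uniformly in $D$ and in the region (12),
$$A_M(\beta,s)=\psi(s)-2\int g(y)\,dD-\kappa\|\beta-\mathbf m_D\|^2+O(\epsilon^2\ell). \tag{14}$$
Also, $C_M(\beta,s)$ is within ε of $\max_ag(a;\sigma_\beta,s)=g(0;\sigma_\beta,s)$. So $C_M(\beta,s)=g(0)+O(\epsilon)$ in the same region.

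If (3) holds, take $\beta=\mathbf m_D$ there and use (14). This gives
$$\kappa\|\theta-\mathbf m_D\|^2\le2\epsilon g(0)+O(\epsilon^2\ell).$$

Conversely, given $D$, define $s$ by
$$\psi(s)=\alpha+2\int g(y)\,dD-K_1\epsilon^2\ell,$$
where $K_1$ exceeds the constant in the remainder of (14). For small ε we have $|\psi(s)-\alpha|\le2\epsilon$. So $s=s_0+O(\epsilon)$, with a constant that depends on neither $K$ nor $K_1$. If $\|\beta\|^2\le K\epsilon$, then $A_M(\beta,s)<\alpha$ by (14). If $\|\beta\|^2>K\epsilon$, then $s/\sigma_\beta<s_0$ because $K$ is large, and $A_M(\beta,s)<\alpha$ by (11). By (14) again, the right inequality in (3) holds whenever
$$\kappa\|\theta-\mathbf m_D\|^2\le2\epsilon g(0)-K_2\epsilon^2\ell,$$
for a suitable constant $K_2$.

Thus $\{L_M<U_M\}$ lies between two balls centered at $\mathbf m_D$, both of radius $\rho\sqrt\epsilon+O(\epsilon^{3/2}\ell)$. By (2), the maxbias is
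$$\rho\sqrt\epsilon+\sup_D\|\mathbf m_D\|+O(\epsilon^{3/2}\ell).$$
For $D=\epsilon H_0$ we have $\mathbf m_D=0$. For arbitrary $D$, rotation invariance gives
$$\sup_D\|\mathbf m_D\|=\sup_D\kappa^{-1}\int g'(y)x_1\,dD=\mu(\epsilon).$$

By (13), $\mu(\epsilon)\le(1+o(1))\gamma\epsilon\sqrt{2\ell}$. For the reverse inequality, fix a small $\delta>0$. Since $g'$ is odd and continuous, the event $\{g'(y)>\kappa(\gamma-\delta)\}$ has positive probability. Let $D$ be the restriction of $H_0$ to its intersection with $\{x_1>t\}$, where $t$ is chosen to make the mass ε. Then $t\sim\sqrt{2\ell}$ and $\mu(\epsilon)\ge(\gamma-\delta)\epsilon t$. Let $\delta\to0$. ∎

**Proof of Proposition 3**

Let $t_\epsilon$ denote the claimed value. Its asymptotic form follows from $dz_t/dt=1/(2\varphi(z_t))$.

If $H\in V_{1,\epsilon}$, then $H\{|y|\le z_{\alpha+\epsilon}\}\ge\alpha$. So $\theta=\mathbf T_\alpha(H)$ satisfies $H\{|r(\theta)|\le z_{\alpha+\epsilon}\}\ge\alpha$, and hence $H_0\{|r(\theta)|\le z_{\alpha+\epsilon}\}\ge\alpha-\epsilon$. This says that $\|\theta\|\le t_\epsilon$.

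For the lower bound, put $b=[(z_{\alpha+\epsilon}/z_\alpha)^2-1]^{1/2}$. Since $b\sim t_\epsilon/\sqrt2$, we have $1.1b<0.8t_\epsilon$ for small ε. Take $0.9t_\epsilon<t<t_\epsilon$, and put $\theta=(t,0,\dots,0)'$ and $s=\sigma_\theta z_{\alpha-\epsilon}$. Then $s<z_{\alpha+\epsilon}$. Consider
$$\mathcal E=\{-2\le x_1\le-1,\ \ \|\mathbf x\|\le1.1|x_1|,\ \ s-t|x_1|<y\le s-1.1b|x_1|\}.$$
For small ε, $H_0(\mathcal E)$ is at least a positive constant times $\sqrt\epsilon$, and so exceeds ε. On $\mathcal E$ we have $r(\theta)>s$, while $|r(\beta)|\le s$ whenever $\|\beta\|\le b$.

Obtain $M$ by removing from $H_0$ a mass ε carried by $\mathcal E$. Then $M\{|r(\theta)|\le s\}=\alpha-\epsilon$, and
$$M\{|r(\beta)|\le s\}\le\begin{cases}H_0\{|y|\le s\}-\epsilon,&\|\beta\|\le b,\\ H_0\{|y|\le sz_\alpha/z_{\alpha+\epsilon}\},&\|\beta\|>b.\end{cases}$$
Both bounds are smaller than α and do not depend on $\beta$.

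Let $H_n=M+\epsilon\tilde H_n$ be as in the proof of Theorem 1, with $q=0$. Then $H_n\{|r(\theta)|\le s\}=\alpha$. For each $\delta>0$ and large $n$, we have $H_n\{|r(\beta)|\le s\}<\alpha$ for all $\beta$ with $\|\beta-\theta\|\ge\delta$. Hence $\mathbf T_\alpha(H_n)\to\theta$. Let $t\uparrow t_\epsilon$. ∎

**Proof of Theorem 3**

Assumption 3 implies Assumption 2. By the result of Hodges and Lehmann (1954) quoted above, $\Gamma$ is concave. It is Lipschitz because the density of $F_0$ is bounded, and strictly increasing because the support is unbounded. In particular, $0<\Gamma'(0+)<\infty$, and $\Gamma(v)\le K(v\wedge1)$ for some $K$.

As a supremum of multiples of quantiles, $J^\circ$ satisfies Assumption 1(a) and has the Fatou property. Let $G$, $F_n$, $F$ and $\delta$ be as in Assumption 1(b), and put $s=J^\circ(G)$. Since $G$ is regular, $s>0$. Since $G(v)\ge\delta(v\wedge1)$ and $G(\infty)>\Gamma(\infty)$, also $s<\infty$.

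Suppose that $\liminf J^\circ(F_n)\le s$. Passing to the limit and using the continuity of $F$, we get $F(sv)\ge\Gamma(v)$ for all $v$. For $1/2\le\lambda<1$, concavity then gives
$$G(\lambda sv)\ge\Gamma(\lambda v)+\delta(\lambda sv\wedge1)\ge\Gamma(v)-(1-\lambda)K(v\wedge1)+\delta\big(\tfrac12sv\wedge1\big).$$
For λ close to one, the right side is at least $\Gamma(v)$ for all $v$. Thus $J^\circ(G)\le\lambda s<s$, a contradiction. So Assumption 1(b) holds.

Now let $H\in V_{1-\epsilon,\epsilon}$, $\theta=\mathbf T^\circ(H)$ and $G=F^*_{H,\theta}$. Since $F^*_{M,0}=\Gamma$, the scale $J^\circ$ has $U_M\le1$. By (6), $J^\circ(G)<1$. Hence $G(v)\ge\Gamma(v/\lambda)$ for all $v$ and some $\lambda<1$.

The function $\Gamma(v/\lambda)-\Gamma(v)$ is continuous and positive on $(0,\infty)$, with positive slope at zero. Moreover, $G(v)-\Gamma(v)\to\eta>0$ as $v\to\infty$. Together with (7), this gives a $\delta>0$ such that
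$$G(v)\ge\Gamma(v)+\delta(v\wedge1)\ge F^*_{M,\beta}(v)+\delta(v\wedge1)\quad\text{for all }v\text{ and }\beta .$$

Finally, let $J$ be any scale satisfying Assumption 1, and compute $L_M$ and $U_M$ for this $J$. Apply Lemma 2(a) at a point $\beta$ attaining $U_M$. It gives $L_M(\theta)\le J(G)<U_M$. By Theorem 1, $\theta$ belongs to the closure of $\mathbf T(V_{1-\epsilon,\epsilon})$. ∎
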